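# Absolute treatment effects as lower bounds for individual effects: characterizations of Hadamard spaces and trees

Claude

*Autonomous unpublished manuscript*

**Abstract**: A real-valued average or median treatment effect is never larger in magnitude than the largest individual effect. We determine the geodesic spaces on which this remains true of the absolute average and median treatment effects. Among proper geodesic spaces, it holds for the average effect exactly on Hadamard spaces, and for the median effect exactly on real trees. Both statements follow from stronger results that need no compactness and involve only three units. A complete geodesic space is CAT(0) as soon as Fréchet means of triples can be chosen to move no farther than the most displaced of the three points. The same property for geometric medians forces the space to be a tree. The first result is a converse to Sturm's contraction theorem, under a hypothesis weaker than that theorem's conclusion. Its proof also strengthens the theorem of Foertsch, Lytchak and Schroeder that Busemann convex Ptolemy spaces are CAT(0).

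***Keywords***: Causal inference; Fréchet mean; Geometric median; Hadamard space; Individual treatment effect; Real tree.

## 1 Introduction

When outcomes cannot be subtracted, a treatment effect is usually measured by comparing the centres of two potential populations. Lin et al. (2023) did this for distribution functions. Shin et al. (2024) introduced the absolute average treatment effect (AATE) and the absolute median treatment effect (AMTE) on general metric spaces. These are the distances between the two Fréchet means and between the two geometric medians. Kurisu et al. (2024) studied the geodesic joining the two means.

Shin et al. (2024) point out that the classical average effect describes individuals as well as populations, but they interpret their own estimands only at the population level. Kurisu et al. (2025, Remark 3.1) similarly warn that the geodesic between the means is not an average of unit-level geodesics. This leaves a basic question. If the AATE or AMTE equals $\delta$, must the treatment move some unit by at least $\delta$?

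A sufficient condition is known for the mean. Sturm (2003) proved that on Hadamard spaces the Fréchet mean is 1-Lipschitz for the Wasserstein distance $W_1$. Karcher (1977) gave Lipschitz estimates on manifolds, and Boukhateb et al. (2026) obtained them under positive upper curvature bounds. On Riemannian manifolds, contraction in turn forces non-positive curvature (Sturm, 2003, Section 6). Beyond manifolds, the existence of a contracting barycentre map is much weaker than the CAT(0) condition. Such maps exist on every complete space with a conical bicombing, including every Banach space (Es-Sahib and Heinich, 1999; Navas, 2013; Descombes, 2016). They are generally not Fréchet means, and to our knowledge no converse for the Fréchet mean on geodesic spaces has been proved. For medians, instability in the plane is well known (Durocher and Kirkpatrick, 2009), and Bednov et al. (2018) studied Lipschitz selections in Banach spaces.

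We answer the question for both estimands. For the AATE the answer is yes exactly on Hadamard spaces, and for the AMTE exactly on real trees. We assume no smoothness, finite dimensionality, uniqueness of geodesics or uniqueness of centres. The main geometric step is a criterion for the CAT(0) condition. Foertsch et al. (2007) derived that condition from Busemann convexity and Ptolemy's inequality, and a recent preprint (arXiv:2612.32609) shows that Ptolemy's inequality alone suffices for complete geodesic spaces of finite dimension. Our criterion replaces Ptolemy's inequality by an infinitesimal consequence of it, and convexity by a maximum principle for one family of geodesics.

## 2 Background

### 2.1 Causal inference

Let $(M,d)$ be a metric space. A unit has potential outcomes $r_T$ and $r_C$, which are random elements taking values in a separable subset of $M$. For $\alpha\in\{1,2\}$, an $L_\alpha$ estimator of a random element $r$ with finite $\alpha$th moment is a minimizer of $p\mapsto E\,d(p,r)^\alpha$. It is a Fréchet mean if $\alpha=2$ and a geometric median if $\alpha=1$. If $r_T$ and $r_C$ have unique $L_\alpha$ estimators $\mu_{\alpha T}$ and $\mu_{\alpha C}$, we say that the corresponding estimand of Shin et al. (2024),
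$$\mathrm{AATE}=d(\mu_{2C},\mu_{2T})\quad\text{or}\quad\mathrm{AMTE}=d(\mu_{1C},\mu_{1T}),$$
is *defined*. A population of $N$ units is the uniform distribution on $N$ pairs of potential outcomes.

### 2.2 Geometric preliminaries

All geodesics below are minimal and have constant speed. A geodesic space is CAT(0) if, for every point $x$ and every geodesic $\gamma:[0,1]\to M$ from $y$ to $z$,
$$d(x,\gamma(t))^2+t(1-t)\,d(y,z)^2\le(1-t)\,d(x,y)^2+t\,d(x,z)^2.\tag{1}$$
A Hadamard space is a complete CAT(0) space. A real tree is a geodesic space in which each side of every geodesic triangle lies in the union of the other two. A space is proper if its closed balls are compact.

A Lipschitz map $F$ from a convex planar polygon to $M$ has at almost every point $p$ a metric differential $\mathrm{md}_pF$, which is a seminorm on $\mathbb R^2$; see Section A of the Supplementary Materials. We say that $M$ has *property (ET)* if $(\mathrm{md}_pF)^2$ is a quadratic form for almost every $p$, for each such $F$. This is the version for Lipschitz maps of a property introduced by Lytchak and Wenger (2017).

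## 3 Population effects and individual effects

### 3.1 Definitions

**Definition 1.** The absolute individual treatment effect is $\Delta=d(r_T,r_C)$. Its essential supremum is denoted by $\Delta_{\max}$.

Unlike the AATE and AMTE, $\Delta$ depends on the joint law of the potential outcomes, which randomization does not identify. The next definition allows ties between minimizers to be broken in any way.

**Definition 2.** An $L_\alpha$ *rule of size* $N$ is a map $c:M^N\to M$ such that $c(y)$ minimizes $\sum_{i=1}^Nd(\cdot,y_i)^\alpha$ for every $y$. It is *nonexpansive* if
$$d(c(y),c(y'))\le\max_i d(y_i,y_i')\qquad(y,y'\in M^N).$$

**Definition 3.** A *nonexpansive bicombing* is a choice of a geodesic $\sigma_{xy}:[0,1]\to M$ from $x$ to $y$, for all $x,y\in M$, such that
$$d(\sigma_{xy}(t),\sigma_{x'y'}(t))\le\max\{d(x,x'),d(y,y')\}\qquad(0\le t\le1).\tag{2}$$

Condition (2) is related to Pedersen's (1952) weakening of Busemann convexity. Subsegments of chosen geodesics are not required to be chosen geodesics.

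### 3.2 The absolute average treatment effect

We begin with the geometric criterion.

**Theorem 1.** *A metric space is CAT(0) if and only if it has property (ET) and admits a nonexpansive bicombing.*

The proof is in Section B.1. Ptolemy's inequality passes to metric differentials, so it implies (ET) by Schoenberg (1952). Busemann convexity implies (2). Theorem 1 therefore contains the result of Foertsch et al. (2007) quoted above. It leads to our main theorem.

**Theorem 2.** *For a complete geodesic space $M$, the following are equivalent.*

*(a) $M$ is a Hadamard space.*

*(b) For all potential outcomes with finite second moments, the AATE is defined and $\mathrm{AATE}\le E(\Delta)$.*

*(c) For some $N\ge3$, $M$ admits a nonexpansive $L_2$ rule of size $N$.*

*If $M$ is proper, they are also equivalent to the following.*

*(d) $\mathrm{AATE}\le\Delta_{\max}$ whenever the AATE is defined.*

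The implication from (a) to (b) is Sturm's theorem. The converses are proved in Section B.2. They show that a bound by the largest individual effect in all populations of three units improves automatically to a bound by the average individual effect in all populations.

**Remark 1.** The number three is optimal, because the linear midpoint is a nonexpansive $L_2$ rule of size two in every normed space. The geodesic assumption is also needed. On $\mathbb R$ with the metric $|x-y|^{1/2}$, Fréchet means are ordinary medians, so (c) and (d) hold.

**Remark 2.** On a Hadamard space, any lower confidence bound for the AATE is also one for the unidentified quantity $E(\Delta)$. On every other proper geodesic space, there is a population for which consistent estimators of the AATE converge to a number larger than $\Delta_{\max}$. This includes the sphere and Kendall's shape space used by Shin et al. (2024), and arbitrarily small closed convex balls in them. Their tests of no effect are not affected, since $\Delta=0$ still implies $\mathrm{AATE}=0$.

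### 3.3 The absolute median treatment effect

Even on the line, the AMTE can exceed $E(\Delta)$, as the outcomes $(0,0,1)$ and $(0,1,1)$ show. The appropriate comparison is therefore with $\Delta_{\max}$.

**Theorem 3.** *Let $N\ge3$ be odd. For a geodesic space $M$, the following are equivalent.*

*(a) $M$ is a real tree.*

*(b) $M$ admits a nonexpansive $L_1$ rule of size $N$.*

*They imply the following statement, and are equivalent to it if $M$ is proper.*

*(c) $\mathrm{AMTE}\le\Delta_{\max}$ whenever the AMTE is defined.*

The proof is in Section B.3. On the remaining Hadamard spaces, no constant repairs the inequality.

**Proposition 1.** *If $M$ is a Hadamard space but not a real tree, then for every $K>0$ there is a population of four units whose AMTE is defined and exceeds $K\Delta_{\max}$.*

This is proved in Section B.4.

## 4 Examples

**Example 1 (positive curvature).** Place two control outcomes on the equator of $S^2$ at longitudes $\pm\rho$, where $0<\rho<\pi/2$. Let the treatment move both north by $\delta\in(0,\pi/2)$. The means are the midpoints, so
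$$\mathrm{AATE}=\arctan(\tan\delta/\cos\rho)>\delta=\Delta_{\max}.$$

**Example 2 (a non-Euclidean norm).** Give $\mathbb R^2$ the maximum norm. Let the treatment move $(-3,0)$, $(0,-3)$, $(6,6)$ to $(-2,0)$, $(0,-2)$, $(7,5)$, so that every individual effect equals 1. The two sums of squared distances from $(x,y)$ are bounded below by
$$(x+3)^2+(y+3)^2+\tfrac12(x-6)^2+\tfrac12(y-6)^2$$
and
$$(x+2)^2+(y+2)^2+\tfrac{11}{16}(x-7)^2+\tfrac5{16}(y-5)^2.$$
These functions have unique minimizers $(0,0)$ and $(5/3,-1/3)$, at which the bounds are equalities. Hence $\mathrm{AATE}=5/3$.

**Example 3 (medians in the plane).** In the Euclidean plane, take the control outcomes $(-1,0)$, $(1,0)$, $(-1,-\theta)$, $(1,\theta)$, where $\theta>0$. Let the treatment raise the last two by $\theta/2$. In each case the median is the point where the segment joining the first two outcomes crosses the segment joining the last two. It moves from $(0,0)$ to $(-1/2,0)$, so $\mathrm{AMTE}/\Delta_{\max}=1/\theta$.

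## 5 Conclusion

Among proper geodesic spaces, the AATE always gives a lower bound for the largest individual effect exactly on Hadamard spaces, and the AMTE does so exactly on real trees. On other spaces, no way of breaking ties restores the bound, even for three units.

Two questions remain. Example 1 suggests that the best Lipschitz constant of the mean on balls of radius $r$, expanded to order $r^2$, may characterize positive upper curvature bounds. We have also not classified the spaces with nonexpansive $L_\alpha$ rules for $\alpha\notin\{1,2\}$.

# Supplementary materials

## A Miscellaneous

### A.1 Metric differentials and tangent planes

Let $F$ be a Lipschitz map from a convex planar polygon to $M$. By Kirchheim (1994, Theorem 2), at almost every interior point $p$ there is a seminorm $\mathrm{md}_pF$ such that
$$d(F(p+u),F(p+v))=\mathrm{md}_pF(u-v)+o(|u|+|v|).\tag{A.1}$$
If (A.1) holds and $\mathrm{md}_pF$ is a norm, we call $V=(\mathbb R^2,\mathrm{md}_pF)$ a *tangent plane* of $M$. A degenerate seminorm on $\mathbb R^2$ is the absolute value of a linear form. Thus $M$ has property (ET) if all its tangent planes are Euclidean.

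Fix a non-principal ultrafilter $\omega$ on $\mathbb N$. Let $Y$ consist of the sequences $(x_n)$ in $M$ for which $n\,d(x_n,F(p))$ is bounded, with distance $\lim_\omega n\,d(x_n,x_n')$ and with sequences at distance zero identified. By (A.1), the map $v\mapsto(F(p+v/n))$, whose terms are defined for large $n$, embeds $V$ isometrically in $Y$. We call $Y$ the *blow-up* and regard $V$ as a subset of it.

### A.2 Facts about CAT(0) spaces

The following facts are in Bridson and Haefliger (1999, Chapters II.1–II.3). In a CAT(0) space, geodesics are unique, local geodesics are geodesics, and the distance between two geodesics is a convex function. Ultralimits of CAT(0) spaces are CAT(0), and a CAT(0) normed plane is Euclidean. Consequently, every tangent plane of a CAT(0) space is Euclidean.

In a Hadamard space, geometric medians of finite samples exist (Bačák, 2014, Chapter 2). Fréchet means exist, are unique, and satisfy $d(\mu_{2T},\mu_{2C})\le E\,d(r_T,r_C)$ (Sturm, 2003, Proposition 4.3 and Theorem 6.3).

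In a real tree, the nearest-point projection $\pi$ onto a compact subtree $S$ is 1-Lipschitz and satisfies
$$d(p,y)=d(p,\pi y)+d(\pi y,y)\qquad(p\in S).\tag{A.2}$$

## B Proofs

### B.1 Proof of Theorem 1

Necessity follows from Section A.2. For sufficiency, assume (ET) and (2). Given Lipschitz curves $a,b:[0,1]\to M$, put
$$F(s,t)=\sigma_{a(s)b(s)}(t),\qquad \ell(s)=d(a(s),b(s)).$$
The map $F$ is Lipschitz by (2). Let $G_s$ be the set of $t\in(0,1)$ such that (A.1) holds at $(s,t)$ with a seminorm whose square is a quadratic form. Call $s\in(0,1)$ *regular* if $\ell'(s)$ exists and $G_s$ has full measure. Almost every $s$ is regular.

For regular $s$ and $t\in G_s$, write $\|\cdot\|_t=\mathrm{md}_{(s,t)}F$ and $q(s,t)=\|(1,0)\|_t^2$. The length of a Lipschitz curve is the integral of its metric speed, so
$$d(F(0,t),F(1,t))^2\le\int_0^1q(s,t)\,ds\quad\text{for almost every }t.\tag{B.1}$$
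If $\ell(s)=0$, then $\ell'(s)=0$ because $\ell\ge0$. If $\ell(s)>0$, we use $\|(0,1)\|_t=\ell(s)$ and complete the square:
$$\|(u,v)\|_t^2=h(t)u^2+\big(\tau(t)u+\ell(s)v\big)^2,\qquad q(s,t)=h(t)+\tau(t)^2.\tag{B.2}$$
Here $h\ge0$, and the dependence of $h$ and $\tau$ on $s$ is suppressed. The first lemma is a metric form of the first variation formula.

**Lemma 1.** *If $s$ is regular and $\ell(s)>0$, then $\tau(t_2)-\tau(t_1)=(t_2-t_1)\ell'(s)$ for all $t_1<t_2$ in $G_s$.*

*Proof.* Fix $A>0$. For small $\varepsilon>0$ and either choice of sign, the triangle inequality gives
$$
\begin{aligned}
(t_2-t_1)\ell(s\pm\varepsilon)\le{}&d\big(F(s\pm\varepsilon,t_1),F(s,t_1+A\varepsilon)\big)+(t_2-t_1-2A\varepsilon)\ell(s)\\
&+d\big(F(s,t_2-A\varepsilon),F(s\pm\varepsilon,t_2)\big).
\end{aligned}
$$
Subtract $(t_2-t_1)\ell(s)$, divide by $\varepsilon$ and let $\varepsilon\to0$. By (A.1),
$$\pm(t_2-t_1)\ell'(s)\le\|(\pm1,-A)\|_{t_1}+\|(\pm1,A)\|_{t_2}-2A\ell(s).$$
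By (B.2), the right side tends to $\pm(\tau(t_2)-\tau(t_1))$ as $A\to\infty$. The two signs together give equality. ∎

**Lemma 2.** *Geodesics in $M$ are unique.*

*Proof.* Let $a$ and $b$ be geodesics from $x$ to $y$, and put $L=d(x,y)$. Comparing with the constant geodesics at $x$ and $y$ in (2) gives
$$d(x,F(s,t))\le sL,\qquad d(y,F(s,t))\le(1-s)L.$$
Both must be equalities. Hence $d(F(s,t),F(s',t'))\ge L|s-s'|$.

Let $s$ be regular with $\ell(s)>0$. The last inequality gives $\|(1,v)\|_t\ge L$ for every $v$, so $h\ge L^2$. On the other hand, (2) gives $h+\tau^2\le L^2$. Thus $\tau=0$ on $G_s$, and $\ell'(s)=0$ by Lemma 1. Therefore $\ell'=0$ almost everywhere. Since $\ell$ is Lipschitz and $\ell(0)=0$, we obtain $a=b$. ∎

From now on, (2) applies to every pair of geodesics parametrized on a common interval. The next lemma turns this maximum principle into convexity by sliding one geodesic along itself.

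**Lemma 3.** *For regular $s$, the function $t\mapsto q(s,t)-\ell'(s)^2t^2$ satisfies the three-point convexity inequality on $G_s$.*

*Proof.* If $\ell(s)=0$, then $F(s,t)=a(s)$ and $d(F(s+\varepsilon,t),a(s+\varepsilon))\le\ell(s+\varepsilon)=o(\varepsilon)$. So $q(s,t)$ does not depend on $t$, and the claim holds.

Suppose that $\ell(s)>0$. By Lemma 1, $\tau$ extends to an affine function of slope $\ell'(s)$. By (B.2), it suffices to prove that $h$ is convex on $G_s$.

Fix $t_0<t_1<t_2$ in $G_s$ and an affine function $w$, and put $v=(w-\tau)/\ell(s)$. Since $v$ is affine, the curve
$$t\mapsto F(s+\varepsilon,t+\varepsilon v(t)),\qquad t\in[t_0,t_2],$$
is a geodesic for small $\varepsilon>0$. Compare it with $t\mapsto F(s,t)$ using (2), divide by $\varepsilon$, and let $\varepsilon\to0$. After squaring, we obtain
$$h(t_1)+w(t_1)^2\le\max_{j=0,2}\{h(t_j)+w(t_j)^2\}.$$
Now let $k=(h(t_2)-h(t_0))/(t_2-t_0)$ and choose $w(t)=A-kt/(2A)$ with $A>0$. As $A\to\infty$, we have $w(t)^2-A^2\to-kt$. Therefore
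$$h(t_1)-kt_1\le h(t_0)-kt_0=h(t_2)-kt_2,$$
which is the required inequality. ∎

We also need control near the ends of the geodesics.

**Lemma 4.** *For all $x,y,z\in M$ and $t\in[0,1]$, $d(\sigma_{xy}(t),\sigma_{xz}(t))\le\sqrt t\,d(y,z)$.*

*Proof.* Take $a\equiv x$ and $b=\sigma_{yz}$, and let $s$ be regular. If $\ell(s)=0$, the first paragraph of the preceding proof gives $q(s,\cdot)=0$.

Otherwise, set $h(0)=\tau(0)=q(s,0)=0$. The proof of Lemma 1 remains valid for $t_1=0$, because
$$d(F(s\pm\varepsilon,0),F(s,A\varepsilon))=A\varepsilon\ell(s).$$
The proof of Lemma 3, with the function $w$ chosen there, remains valid for $t_0=0$. Indeed, $v(0)=A/\ell(s)>0$, and
$$\varepsilon^{-1}d\big(F(s+\varepsilon,\varepsilon v(0)),F(s,0)\big)=v(0)\ell(s+\varepsilon)\to w(0).$$
Thus $q(s,\cdot)$ is convex on $\{0\}\cup G_s$. It vanishes at 0 and is at most $d(y,z)^2$ by (2). Since $G_s$ accumulates at 1, it follows that $q(s,t)\le t\,d(y,z)^2$ on $G_s$. The lemma follows from (B.1) and continuity in $t$. ∎

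*Proof of Theorem 1.* Given $x,y,z$, take $a=\sigma_{xy}$ and $b=\sigma_{xz}$. Changing one endpoint at a time and using (2) and Lemma 4, we get
$$d(F(s,t),F(s',t))\le|s-s'|\big(d(x,y)+\sqrt t\,d(x,z)\big).$$
Geodesics are unique, so the same argument applies to their reversals. Hence
$$\sqrt{q(s,t)}\le d(x,y)+\sqrt t\,d(x,z),\qquad \sqrt{q(s,t)}\le d(x,z)+\sqrt{1-t}\,d(x,y).$$
Apply Lemma 3, letting the outer two points tend to 0 and 1 within $G_s$. For regular $s$ and $t\in G_s$, this gives
$$q(s,t)+t(1-t)\ell'(s)^2\le(1-t)\,d(x,y)^2+t\,d(x,z)^2.$$
Integrate over $s$. We have $F(0,t)=x$, $F(1,t)=\sigma_{yz}(t)$ and
$$\int_0^1\ell'(s)^2ds\ge(\ell(1)-\ell(0))^2=d(y,z)^2.$$
By (B.1), inequality (1) holds for almost every $t$, and then for every $t$ by continuity. ∎

### B.2 Proof of Theorem 2

The two lemmas of this section cover both means and medians. The centre of points of a tangent plane $V$ need not lie in $V$, but the first lemma bounds its distances from $V$. Sending points to infinity along a smooth direction of a norm is a device familiar from Figiel (1968).

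For a normed plane $V$, let $\Phi$ be the set of derivatives of the norm at the unit vectors where it is differentiable. These vectors are dense in the unit circle. Hence every $\varphi\in\Phi$ has norm one, and $\|v\|=\sup_{\varphi\in\Phi}\varphi(v)$.

**Lemma 5.** *Suppose that $M$ has a nonexpansive $L_\alpha$ rule of size $N$, where either $\alpha=2$, or $\alpha=1$ and $N$ is odd. Let $V\subset Y$ be a tangent plane and its blow-up. Then $Y$ has a nonexpansive $L_\alpha$ rule $c$ of size $N$, and*
$$d(c(y),v)\ge|m_\varphi(y)-\varphi(v)|\qquad(y\in V^N,\ v\in V,\ \varphi\in\Phi),\tag{B.3}$$
*where $m_\varphi(y)$ is the mean (if $\alpha=2$) or median (if $\alpha=1$) of $\varphi(y_1),\ldots,\varphi(y_N)$.*

*Proof.* Apply the rule of $M$ termwise to sequences. It is nonexpansive and sends $(x,\ldots,x)$ to $x$, so this defines a nonexpansive map $c:Y^N\to Y$. The minimizing inequality passes to the ultralimit.

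Let $\varphi$ be the derivative of the norm at the unit vector $u$, so that $\varphi(u)=1$, and write $m=m_\varphi(y)$. Extend $\varphi$ to the 1-Lipschitz function $f(p)=\inf_{v\in V}\{\varphi(v)+d(p,v)\}$ on $Y$. For $t\in\mathbb R$, put $y_i^t=(\varphi(y_i)+t)u$. Comparing $c(y^t)$ with the competitor $(m+t)u$ gives
$$\sum_i|f(c(y^t))-t-\varphi(y_i)|^\alpha\le\sum_id(c(y^t),y_i^t)^\alpha\le\sum_i|m-\varphi(y_i)|^\alpha.$$
The real minimizer $m$ is unique, so $f(c(y^t))=m+t$.

The vector $\varphi(y_i)u-y_i$ lies in the kernel of $\varphi$. Differentiability of the norm at $\pm u$ therefore gives $\|y_i^t-y_i\|=|t|+o(1)$ as $t\to\pm\infty$. By nonexpansiveness,
$$|f(c(y))-m-t|\le|t|+o(1).$$
Letting $t\to+\infty$ and $t\to-\infty$ yields $f(c(y))=m$. Since $f$ is 1-Lipschitz, (B.3) follows. ∎

The second lemma removes ties by adding a small proportion of units that the treatment does not affect.

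**Lemma 6.** *Let $M$ be proper and $\alpha\in\{1,2\}$. Suppose that $d(\mu_{\alpha T},\mu_{\alpha C})\le\Delta_{\max}$ whenever both estimators are unique. Then $M$ has a nonexpansive $L_\alpha$ rule of every size $N$.*

*Proof.* Each $y\in M^N$ has a nonempty compact set of minimizers. By Tychonoff's theorem, it suffices to choose minimizers satisfying the required inequalities for finitely many tuples $y^1,\ldots,y^k$.

Let $(z_j)_{j\ge1}$ be dense in $M$, and fix $\varepsilon\in(0,1)$. For weights $0<w_j<\varepsilon2^{-j}(1+d(z_1,z_j))^{-\alpha}$, put
$$f_{l,w}(p)=\sum_{i=1}^Nd(p,y_i^l)^\alpha+\sum_{j\ge1}w_jd(p,z_j)^\alpha.$$
The second sum is continuous and lies between 0 and $\varepsilon(1+d(p,z_1))^\alpha$. By properness, $f_{l,w}$ attains its minimum $g_l(w)$.

The function $g_l$ is Borel and is concave in each $w_j$. Every minimizer $p$ provides a supergradient $d(p,z_j)^\alpha$ in that coordinate. Choose the $w_j$ independently and uniformly from their intervals. A concave function of one variable is differentiable off a countable set, so Fubini's theorem shows that almost surely all the partial derivatives $\partial g_l/\partial w_j$ exist. Fix such a $w$. Any two minimizers of $f_{l,w}$ are then at the same distance from every $z_j$, so $f_{l,w}$ has a unique minimizer $p_l^\varepsilon$.

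Given $l$ and $l'$, consider the population with masses proportional to 1 at each pair $(y_i^l,y_i^{l'})$ and to $w_j$ at each pair $(z_j,z_j)$. The hypothesis gives
$$d(p_l^\varepsilon,p_{l'}^\varepsilon)\le\max_id(y_i^l,y_i^{l'}).$$
As $\varepsilon\to0$, the points $p_l^\varepsilon$ remain bounded and the perturbation tends to zero uniformly on bounded sets. Along a common subsequence they converge to minimizers for the tuples $y^l$, and the inequalities are preserved. ∎

*Proof of Theorem 2.* Statement (a) implies (b) by Section A.2, and (b) implies (c) and (d). If $M$ is proper, (d) implies (c) by Lemma 6. It remains to assume (c) and verify the two hypotheses of Theorem 1.

*The bicombing.* Put $m(x,y)=c(x,\ldots,x,y)$ and $D=d(x,y)$. Subject to $r+r'\ge D$, the quantity $(N-1)r^2+r'^2$ is uniquely minimized at $r=D/N$, $r'=(1-1/N)D$. A point on a geodesic from $x$ to $y$ realizes these distances, so $m(x,y)$ does too.

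Start with $\sigma_{xy}(0)=x$ and $\sigma_{xy}(1)=y$. At each stage, for all consecutive parameters $t<t'$ already used, define
$$\sigma_{xy}\big(t+(t'-t)/N\big)=m\big(\sigma_{xy}(t),\sigma_{xy}(t')\big).$$
Consecutive points are at distance $(t'-t)D$. These distances sum to $D$, so the same formula holds for all pairs of parameters. The parameters are dense, and completeness extends $\sigma_{xy}$ to a geodesic. Inequality (2) follows by induction and continuity.

*Property (ET).* Let $V$ be a tangent plane, let $c$ now denote the rule on its blow-up, and let $\bar y$ be the arithmetic mean of $y\in V^N$. Taking the supremum over $\varphi$ in (B.3) gives $d(c(y),y_i)\ge\|\bar y-y_i\|$. Hence, for every $p\in V$,
$$\sum_i\|\bar y-y_i\|^2\le\sum_id(c(y),y_i)^2\le\sum_i\|p-y_i\|^2.$$
So arithmetic means are Fréchet means in $V$. Properties of this kind are known to characterize inner products (see Durier, 1997), and we include the short argument.

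The convex even function $Q=\|\cdot\|^2$ is differentiable almost everywhere, and $\nabla Q(0)=0$. The first-order condition for $y=(u,v,-u-v,0,\ldots,0)$ gives
$$\nabla Q(u+v)=\nabla Q(u)+\nabla Q(v)\quad\text{for almost every }(u,v).$$
Integrating in $v$ against a smooth compactly supported density shows that $\nabla Q$ agrees almost everywhere with a continuous map. That map is additive, hence linear. Since $Q$ is locally Lipschitz and $Q(0)=0$, it is a quadratic form.

Every tangent plane is therefore Euclidean, and Theorem 1 gives (a). ∎

### B.3 Proof of Theorem 3

A *filling* of a Lipschitz loop $\Gamma:[0,1]\to M$ is a Lipschitz map from a convex polygon that traverses $\Gamma$ on one side and equals $\Gamma(0)$ on the other sides. The next argument follows Wenger (2008).

**Lemma 7.** *If a geodesic space has no tangent planes and all its Lipschitz loops have fillings, then it is a real tree.*

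*Proof.* Take a geodesic triangle. Let $\gamma:[0,L]\to M$ be one side, parametrized by arc length, and let $S$ be the union of the other two. Let $F$ fill the loop around the triangle, and put $f=d(F,S)$ and $g=d(F,\gamma(0))$.

Almost everywhere, $\mathrm{md}_pF$ vanishes on a nonzero vector, and the derivatives of $f$ and $g$ vanish on the same vector. Green's formula, which extends to Lipschitz functions by mollification, gives
$$0=\int df\wedge dg=\oint f\,dg=\pm\int_0^Ld(\gamma(t),S)\,dt.$$
Thus $\gamma$ lies in $S$. ∎

*Proof of Theorem 3.* *(a) implies (c).* Suppose that $D=\mathrm{AMTE}>0$. Identify the segment from $\mu_{1C}$ to $\mu_{1T}$ with $[0,D]$, and let $\pi$ be the projection onto it. For $0<s<D/2$, the uniqueness of $\mu_{1C}$ and (A.2) give
$$0<E\big(|\pi r_C-s|-\pi r_C\big)\le s\{2\,\mathrm{pr}(\pi r_C<s)-1\}.$$
So $\mathrm{pr}(\pi r_C<s)>1/2$, and likewise $\mathrm{pr}(\pi r_T>D-s)>1/2$. With positive probability both events occur, and then $\Delta>D-2s$. Letting $s\to0$ proves (c).

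*(a) implies (b).* By (A.2), a minimizer of $\sum_id(\cdot,y_i)$ on the compact subtree spanned by the $y_i$ is a geometric median. If there were two medians, both would minimize $\sum_i|\cdot-\pi y_i|$ on the segment joining them, where $\pi$ projects onto that segment. This is impossible for odd $N$. The median is therefore unique, and it is nonexpansive by (c).

If $M$ is proper, (c) implies (b) by Lemma 6.

*(b) implies (a).* Write $N=2k+1$. We first show that $M$ has no tangent plane. Suppose that $V$ is one, and let $c$ be the rule on its blow-up.

For $\varphi\in\Phi$, the sets $\{e:\|e\|=1,\ \varphi(e)>3/4\}$ form an open cover of the unit circle, and none is the whole circle. By connectedness, there are distinct $\varphi,\psi\in\Phi$ and a unit vector $e$ with $\varphi(e),\psi(e)>3/4$. Both functionals have norm one and are positive at $e$, so they are linearly independent. Choose $z\in V$ with $\varphi(z)=\varphi(e)$ and $\psi(z)=-\psi(e)$.

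Let $y$ consist of $k$ copies of $e$, $k$ copies of $-e$, and $z$. Then $m_\varphi(y)=\varphi(e)$, $m_\psi(y)=-\psi(e)$, and $|m_\chi(y)|\le1$ for every $\chi\in\Phi$. By (B.3),
$$d(c(y),-e)>\tfrac32,\qquad d(c(y),e)>\tfrac32,\qquad d(c(y),z)\ge\|z\|-1.$$
Consequently,
$$\sum_id(c(y),y_i)>3k+\|z\|-1\ge2k+\|z\|=\sum_id(0,y_i),$$
which contradicts the minimality of $c(y)$.

We next fill loops by a majority operation, an idea due to van Mill and van de Vel (1979); see also Kovalev (2022). Let $g(x,y,z)$ be the value of the rule of $M$ on $k$ copies of $x$, $k$ copies of $y$, and $z$. If two of the three arguments equal a point $p$, then at least $k+1$ of the $N$ entries equal $p$. By the triangle inequality, $p$ is then the unique median, so $g(x,y,z)=p$.

For a Lipschitz loop $\Gamma$ based at $o$, define
$$F(s,t)=g(o,\Gamma(s),\Gamma(t)),\qquad 0\le s\le t\le1.$$
This map is Lipschitz, equals $o$ when $s=0$ or $t=1$, and satisfies $F(t,t)=\Gamma(t)$. It is a filling, and Lemma 7 gives (a). ∎

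### B.4 Proof of Proposition 1

*Proof.* In a Hadamard space, $(s,t)\mapsto\sigma_{\Gamma(0)\Gamma(s)}(t)$ fills any Lipschitz loop $\Gamma$. By Lemma 7, $M$ has a tangent plane $V$. By Section A.2, $V$ is Euclidean and its blow-up $Y$ has unique geodesics.

Let $y\in V^4$ be either quadruple of Example 3, with $\theta<1/K$. On $Y$, the sum of the distances to the $y_i$ is at least $d(y_1,y_2)+d(y_3,y_4)$, with equality only at the crossing point of the two segments. Represent $y$ by quadruples $y^n\in M^4$, and let $p_n$ be a median of $y^n$. Since $\sum_id(p_n,y_i^n)=O(1/n)$, the sequence $(p_n)$ defines a point of $Y$. This point is a median of $y$, so it is the crossing point.

We claim that $p_n$ is the only median of $y^n$ for $\omega$-almost every $n$. If $p_n'\ne p_n$ is another, the four convex functions $d(\cdot,y_i^n)$ have constant sum on $[p_n,p_n']$, so each is affine there. By (1), each has slope $\pm1$ with respect to arc length, and there must be two of each sign.

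If $i$ has slope $+1$ and $j$ has slope $-1$, the path through $y_i^n,p_n,p_n',y_j^n$ is a local geodesic, hence a geodesic. Thus $p_n$ lies on four of the six segments joining the $y_i^n$. If this held for $\omega$-almost every $n$, the crossing point would lie on four of the six segments joining the $y_i$. It lies on only two, which proves the claim.

Apply this to both quadruples. For $\omega$-almost every $n$, we obtain a population of four units in $M$ whose AMTE is defined. Along $\omega$, the ratio $\mathrm{AMTE}/\Delta_{\max}$ tends to $1/\theta>K$. ∎
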